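# The best partitions for tensor randomized extended block Kaczmarz methods on wide periodic Gaussian blurs

Claude

*Autonomous unpublished manuscript*

**Abstract**
The block methods TREBK and TREGBK of Huang and Zhong take a partition of the slices of a tensor as input. We determine how much can be gained by choosing it well. Consider the separable periodic Gaussian blur of an $N\times N$ image, with $N$ even and condition number $\kappa$, and let the width of the blur tend to infinity. For a fixed number $r\ge2$ of blocks, with $2r\mid N$, the smallest reciprocal convergence gap is asymptotic to
$$\tfrac12\sin^2\!\big(\tfrac{\pi}{2r}\big)\,(4\kappa)^{1-1/r^2},$$
uniformly in $N$. The optimum is taken over all sampling probabilities and all partitions of the $N^2$ scalar equations. For sufficiently wide blurs the best partition is unique up to symmetry: adjacent pairs of slices are dealt to the blocks in turn. Thus blocking lowers the exponent of $\kappa$ from $1$ to $3/4$, and no partition into two or more blocks lowers it further. We also give bounds for general periodic low-pass blurs.

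**Keywords** Tensor equations · T-product · Block Kaczmarz method · Optimal partition · Lower bound

**Mathematics Subject Classification (2010)** 65F10 · 65F20 · 42A16

## 1 Introduction

We study the tensor linear system
$$\mathscr A*\mathscr X=\mathscr B,\qquad \mathscr A_{::i}=A(i,1)\,A,\quad i=1,\dots,N,\tag{1}$$
where $*$ is the t-product [2] and $A$ is an invertible real $N\times N$ circulant blurring matrix. Huang and Zhong [1] use tensors of this form in their imaging experiments. Their tensor randomized extended block Kaczmarz (TREBK) method starts from $\mathscr X^0=0$, $\mathscr Z^0=\mathscr B$ and iterates
$$\begin{aligned}\mathscr Z^k&=\mathscr Z^{k-1}-\mathscr A_{:J:}\mathscr A_{:J:}^\dagger\mathscr Z^{k-1},\\ \mathscr X^k&=\mathscr X^{k-1}-\mathscr A_{I::}^\dagger(\mathscr A_{I::}\mathscr X^{k-1}-\mathscr B_{I::}+\mathscr Z^k_{I::}),\end{aligned}\tag{2}$$
with $I$ and $J$ drawn from given partitions. Single slices give the TREK method. The greedy variant TREGBK chooses $J$ adaptively but retains the row partition. The convergence bound for TREBK is expressed through the smallest eigenvalue of an expected projector, which we call the gap. How large can the gap be made?

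For matrices, the extended method is due to Zouzias and Freris [3] and its block form to Needell, Zhao and Zouzias [5]. For $r$ uniformly sampled blocks $S_i$, the paving estimate of Needell and Tropp [4] bounds the reciprocal gap by
$$r\max_i\|A_{S_i:}\|^2/\sigma_{\min}^2(A).$$
This is never below $\|A\|^2/\sigma_{\min}^2(A)$, which is the condition number $\kappa$ of the tensor in (1). Tu et al. [6] constructed matrices on which fixed partitions are much slower than random subsets. Gutierrez, Delplancke and Ehrhardt [7] compared partitions for a related method by enumeration on small imaging problems.

For tensors, Ma and Molitor [8] introduced the randomized Kaczmarz method, and Castillo et al. [9] proved block convergence bounds in terms of the gap of a given sampling distribution. Mabiala and Tondji [10] replaced both partitions by greedy blocks. We are not aware of earlier work that identifies the best partition for (1) or its best exponent of $\kappa$.

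We find both for wide Gaussian blurs, with $r$ fixed and $2r\mid N$. For two blocks, the alternating pattern $1212\dots$ has reciprocal gap $1+\kappa$, and long contiguous blocks give $\kappa^{1-o(1)}$. The pattern $11221122\dots$ gives order $\kappa^{3/4}$, which is optimal. Moreover, unfolding the tensor and grouping its scalar equations freely brings no further gain. Every partition that improves on $\kappa$ by a fixed power must consist of whole slices, or their transposes, in a periodic pattern.

The proofs adapt a classical idea. A finitely valued sequence whose spectrum omits an arc is periodic, by theorems of Szegő and Helson. Borichev, Sodin and Weiss [11] give an effective proof by polynomial prediction and the pigeonhole principle, and they use cyclotomic polynomials for integer sequences. Our Lemma 1 carries their prediction argument over to weighted multiplier norms. The first assertion of our Lemma 2 is a form of the standard bound on consecutive zeros of a discrete Fourier transform [12].

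Section 2 fixes the notation, and Section 3 states the method and the theorems. Section 4 compares some concrete partitions, and Section 5 concludes. The theorems are proved in the Appendix.

## 2 Preliminary

Throughout, $N$ is even. Functions on $\mathbb Z_N$ are also regarded as $N$-periodic functions on $\mathbb Z$, and products of vectors are entrywise. Let $\Theta=\{2\pi k/N\}$, taken modulo $2\pi$, and let $|\theta|\in[0,\pi]$ be the distance from $\theta$ to $2\pi\mathbb Z$. The vectors $v_\theta(j)=N^{-1/2}e^{\mathrm i\theta j}$, $\theta\in\Theta$, are orthonormal eigenvectors of $A$. We write $w(\theta)=\|Av_\theta\|^2$.

**Definition 1** The blur is *low-pass* if $w$ is the restriction to $\Theta$ of a positive, even, $2\pi$-periodic function, also denoted $w$, that is nonincreasing on $[0,\pi]$. For $0\le\alpha\le\pi$ put
$$R(\alpha)=\max\{w(\theta)/w(\theta'):\ \theta,\theta'\in\Theta,\ |\theta-\theta'|\le\alpha\}.$$

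All blurs below are low-pass. For $\alpha\in\Theta$, enlarging the interval between $|\theta|$ and $|\theta'|$ to length $|\alpha|$ shows that
$$R(|\alpha|)=\max_{\substack{u\in\Theta\\0\le u\le\pi-|\alpha|}}\frac{w(u)}{w(u+|\alpha|)}=\max_{\theta\in\Theta}\frac{w(\theta+\alpha)}{w(\theta)}.\tag{3}$$

The block-circulant matrix of the tensor in (1) is $\mathbf A=A\otimes A$. Its spectral condition number is $\kappa=w(0)/w(\pi)=R(\pi)$.

We take $\mathscr B$ to have one lateral slice and write $b,x^k,z^k$ for the unfolded tensors. For several lateral slices, upper bounds follow by summation and lower bounds by padding with zeros. The target is the least-squares solution $x_*=\mathbf A^{-1}b$.

**Definition 2** A *scheme* is a partition of $\mathbb Z_N^2$ into nonempty blocks $I_1,\dots,I_r$, together with probabilities $p_i>0$. It is a *slice scheme* if $I_i=\mathbb Z_N\times S_i$ for all $i$. Its *transpose* is obtained by exchanging the two coordinates. Its *reciprocal gap* is
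$$\Gamma=1\big/\lambda_{\min}\big(\textstyle\sum_ip_iP_i\big),$$
where $P_i$ is the orthogonal projector onto the span of the rows of $\mathbf A$ indexed by $I_i$.

Iteration (2) makes sense for every scheme if submatrices of $\mathbf A$ replace the subtensors. The methods of [1] use slice schemes with $p_i=|S_i|/N$. The constants $\beta_3,\beta_4$ of [1, Theorem 2] equal $\Gamma^{-2}$ for the row and column schemes.

Let $M_i=\operatorname{diag}(1_{I_i})$, $H=\mathbf A^*\mathbf A=\mathbf A\mathbf A^*$ and $D=\sum_ip_i^{-1}M_iHM_i$. The expected row projector is $\mathbf A^*D^{-1}\mathbf A$, and the expected column projector is $\mathbf AD^{-1}\mathbf A^*$. Both are similar to $D^{-1}H$. Hence rows and columns have the same gap, and
$$\Gamma=\max_{x\ne0}\ \sum_i\frac{\|\mathbf A(1_{I_i}x)\|^2}{p_i\|\mathbf Ax\|^2}.\tag{4}$$
Transposition does not change $\Gamma$. For a slice scheme the first Kronecker factor cancels in $D^{-1}H$, so (4) also holds with $A,S_i$ in place of $\mathbf A,I_i$. In particular, TREK has $\Gamma=\sum_{\theta\in\Theta} w(\theta)/w(\pi)\ge\kappa$.

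**Definition 3** The *Gaussian blur* of width $s\ge1$ is
$$A_{jk}=\frac1{s\sqrt{2\pi}}\sum_{m\in\mathbb Z}e^{-(j-k+mN)^2/(2s^2)}.$$

Poisson summation gives
$$w(\theta)=\Big(\sum_{m\in\mathbb Z}e^{-s^2(\theta+2\pi m)^2/2}\Big)^2.\tag{5}$$
By Jacobi's triple product, $\sqrt w$ is a positive multiple of $\prod_{m\ge1}(1+2q^{2m-1}\cos\theta+q^{4m-2})$, where $q=e^{-1/(2s^2)}$. So this blur is low-pass.

From (5), $e^{-s^2\theta^2}\le w(\theta)\le5e^{-s^2\theta^2}$ on $[0,\pi]$. Together with (3), this gives, with absolute constants,
$$\kappa\asymp e^{\pi^2s^2},\qquad R(|\alpha|)\asymp\kappa^{g(\alpha)}\quad(\alpha\in\Theta),\qquad g(\alpha)=1-\Big(1-\frac{|\alpha|}\pi\Big)^2.\tag{6}$$
As $s\to\infty$, (5) also gives
$$w(\theta)\sim e^{-s^2|\theta|^2}\ \text{ uniformly for }|\theta|\le\tfrac{3\pi}4,\qquad w(\pi)\sim4e^{-\pi^2s^2},\qquad4\kappa\sim e^{\pi^2s^2}.\tag{7}$$

## 3 The best partition for the tensor extended block Kaczmarz method

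We first record that $\Gamma$ controls the iteration from both sides. Part (a) follows the usual analysis [3, 5, 9] and is included for completeness.

**Theorem 1** *Let a scheme for a low-pass blur have $r$ blocks and reciprocal gap $\Gamma$.*

*(a) If all row and column blocks are drawn independently from the scheme, then*
$$\mathbb E\|x^k-x_*\|^2\le(1+k\kappa^2)(1-1/\Gamma)^k\|x_*\|^2.$$

*(b) There is $b\neq0$ with the following property. If the $k$th row block is drawn from the scheme independently of $(x^{k-1},z^k)$ for every $k$, then, however the column blocks are chosen,*
$$\mathbb E\|b-\mathbf Ax^k\|\ge(1-2k/\Gamma)\|b\|.$$

*(c) If $\Gamma$ is computed with $p_i=1/r$, there is $b\ne0$ such that every sequence of column blocks from the partition, adaptive or not, gives $\|z^k\|\ge(1-\sqrt{kr/\Gamma})\|b\|$.*

Thus TREBK and TREGBK both need at least $\Gamma/4$ iterations to halve the expected residual in the worst case. In the setting of (a), $O(\Gamma\log(2\kappa\Gamma))$ iterations suffice.

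When $2r\mid N$, the *paired scheme* is the slice scheme used in Algorithm 1. Its uniform probabilities agree with the Frobenius-norm probabilities of [1].

> **Algorithm 1** TREBK with paired blocks.
>
> **Require:** $\mathscr A$, $\mathscr B$, an integer $r\ge2$ with $2r\mid N$, and an iteration limit.
>
> 1. Set $S_i=\{j\in\mathbb Z_N:\lfloor j/2\rfloor\equiv i\pmod r\}$ for $i=1,\dots,r$.
> 2. Set $\mathscr X^0=0$ and $\mathscr Z^0=\mathscr B$.
> 3. At each iteration, draw $I$ and $J$ independently and uniformly from $S_1,\dots,S_r$, and apply (2).

The next theorem compares this choice with all other slice schemes.

**Theorem 2** *For each $\varepsilon\in(0,\pi/2)$ there is $c(\varepsilon)>0$ with the following property. For every even $N$, every low-pass blur and every $r\ge2$, each slice scheme with at least $r$ blocks satisfies*
$$\Gamma\ge c(\varepsilon)\min\Big\{R\Big(\pi-\frac\pi r\Big),\ \frac{w(\varepsilon)}{w(\pi-\varepsilon)}\Big\}.$$
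*If $2r\mid N$, the paired scheme satisfies $\Gamma\le2r\,R(\pi-\pi/r)$.*

For Gaussian blurs we can treat arbitrary partitions of the scalar equations.

**Theorem 3** *Consider Gaussian blurs with $s\ge1$ and $N$ even.*

*(a) For each $\gamma\in(0,1)$ there are $c>0$ and an integer $L$, depending only on $\gamma$, with the following property. Every scheme with at least two blocks and $\Gamma<c\kappa^\gamma$ is, up to transposition, a slice scheme whose sets $S_i$ are all $L$-periodic.*

*(b) Every $L$-periodic slice partition with $r\ge2$ blocks has an exponent $\nu$, independent of $s$ and $N$, such that $\Gamma\ge c_L\kappa^\nu$ for all probabilities and $\Gamma\le C_L\kappa^\nu$ for uniform probabilities. Either $\nu=1$, or $\nu=1-4/Q^2$ for an integer $Q\ge2r$. If $Q=2r$, each $S_i$ is the union of one even and one odd residue class modulo $2r$.*

Our main result follows from this classification. Put
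$$\Gamma_r^*=\tfrac12\sin^2\!\big(\tfrac\pi{2r}\big)\,(4\kappa)^{1-1/r^2}.$$

**Theorem 4** *Fix $r\ge2$ and consider Gaussian blurs.*

*(a) As $s\to\infty$, uniformly over multiples $N$ of $2r$, the paired scheme has $\Gamma=(1+o(1))\Gamma_r^*$. The infimum of $\Gamma$ over all schemes with at least $r$ blocks is also $(1+o(1))\Gamma_r^*$.*

*(b) There are $\eta>0$ and $s_0$, depending only on $r$, such that the following holds for all $s\ge s_0$ and all even $N$. If a scheme has at least $r$ blocks and $\Gamma<(1+\eta)\Gamma_r^*$, then $2r\mid N$, and its partition is the paired partition with $r$ blocks, up to translation and transposition.*

## 4 Examples

The examples are analytic, and the first two concern Gaussian blurs.

**Example 4.1** (Interlaced blocks) Let the $S_i$ be the residue classes modulo $r$, where $r\mid N$, with uniform probabilities. For $r=2$, formula (4) gives
$$\Gamma=\max_\theta\frac{w(\theta)+w(\theta+\pi)}{w(\theta)}=1+\kappa.$$
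The paired scheme has $\Gamma\sim\frac14(4\kappa)^{3/4}$, so it is better by a factor asymptotic to $e^{\pi^2s^2/4}$.

For odd $r$, inequality (12) below applies with all $\sigma_i=1$. The interlaced scheme then loses a factor of at least $(1-o(1))/\sin^2(\pi/2r)$ against the paired scheme.

**Example 4.2** (Contiguous or numerous blocks) Suppose that a set $S_i$ of a slice scheme misses $\lceil s^2\rceil$ consecutive indices. This happens for two or more contiguous blocks when $N\ge2\lceil s^2\rceil$. It also happens for every slice scheme with more than $\lceil s^2\rceil$ blocks. For large $s$ and an absolute constant $C$,
$$\Gamma\ge\kappa\exp\big(-C(s\ln s)^{2/3}\big)=\kappa^{1-o(1)}.$$
To see this, apply Lemma 1 with $h=s^{-2}$, $\varepsilon=(s^{-2}\ln s)^{1/3}$ and the least admissible $d$. Then $d+1\le s^2$ for large $s$. The zero word of length $d$ is preceded in $1_{S_i}$ both by $0$ and by $1$, so (9) fails. The bound follows because $w(\pi-h)\asymp w(\pi)$ and $d\varepsilon+s^2\varepsilon^2=O((s\ln s)^{2/3})$.

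**Example 4.3** (Repeated blur) The experiments of [1] use the one-sided kernel $a_j=e^{-j^2/2}$, $0\le j\le5$. Up to scale, it has
$$w_0(\theta)=h_0+2\sum_{k=1}^5h_k\cos k\theta,\qquad h_k=\sum_ja_ja_{j+k}.$$
Here $w_0(\pi)>0$, $h_1>0.69$ and $\sum_{k\ge2}k^2h_k<0.68$. Since $|\sin k\theta|\le k\sin\theta$ on $[0,\pi]$, the function $w_0$ is strictly decreasing there. So there is $\varepsilon$, depending only on $r$, for which $w_0(\varepsilon)/w_0(\pi-\varepsilon)\ge R(\pi-\pi/r)$ for all $N$.

Applying the blur $n$ times raises both sides to the power $n$. By Theorem 2, the paired scheme is therefore optimal among slice schemes with $r$ blocks, up to a factor depending only on $r$. This holds for all $n\ge1$ and all multiples $N$ of $2r$.

## 5 Conclusion

For wide periodic Gaussian blurs, fixed $r$ and $2r\mid N$, the best $r$-block version of TREBK has reciprocal gap of order $\kappa^{1-1/r^2}$, and its blocks are interlaced pairs of slices. The greedy column rule of TREGBK cannot lower the exponent in the worst-case number of iterations needed to halve the residual.

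The threshold $s_0$ supplied by our proof is very large, and we do not claim exact optimality for narrow blurs. Odd $N$, overlapping row blocks and adaptively built row blocks, as in [10], are not covered. The results concern convergence to $\mathbf A^{-1}b$ and do not address regularization by early stopping.

## Appendix

### The Proof of Theorem 1

Put $\beta=1/\Gamma$ and $\delta^k=x^k-x_*$. If $P$ is the row projector at step $k$, then
$$\delta^k=(\delta^{k-1}-P\delta^{k-1})-P\mathbf A^{-1}z^k,$$
and the two terms on the right are orthogonal.

(a) We have $\mathbb E\|z^k\|^2\le(1-\beta)^k\|b\|^2$. Hence
$$\mathbb E\|\delta^k\|^2\le(1-\beta)\mathbb E\|\delta^{k-1}\|^2+\kappa^2(1-\beta)^k\|x_*\|^2,$$
and induction gives the claim.

(b) Let $u$ be a real unit eigenvector of $\sum p_iP_i$ with eigenvalue $\beta$, and take $b=(\mathbf A^*)^{-1}u$. Set
$$m_k=\mathbb E\langle b,b-\mathbf Ax^k\rangle=-\mathbb E\langle u,\delta^k\rangle.$$
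Since $\|z^k\|\le\|b\|$, independence gives
$$m_k=(1-\beta)m_{k-1}+\beta\,\mathbb E\langle b,z^k\rangle\ge(1-\beta)m_{k-1}-\beta\|b\|^2.$$
From $m_0=\|b\|^2$ we obtain $m_k\ge(2(1-\beta)^k-1)\|b\|^2\ge(1-2k\beta)\|b\|^2$. The Cauchy–Schwarz inequality proves (b).

(c) Let $b$ be a real unit eigenvector of the expected column projector with eigenvalue $\beta$. Its projection onto the span of any column block has norm at most $\sqrt{r\beta}$. Therefore
$$\langle b,z^{j-1}-z^j\rangle\le\sqrt{r\beta}\,\|z^{j-1}-z^j\|.$$
Orthogonality gives $\sum_j\|z^{j-1}-z^j\|^2\le1$. Summing over $j\le k$ yields $\langle b,z^k\rangle\ge1-\sqrt{kr\beta}$. ∎

### The Proof of Theorem 2

For $f$ on $\mathbb Z_N$, define the translation-invariant norm
$$K(f)=\|A\operatorname{diag}(f)A^{-1}\|=\max_{x\neq0}\|A(fx)\|/\|Ax\|.$$
By (4), a slice scheme has $\Gamma\ge K(1_{S_i})^2$ for each $i$.

Write $f(j)=\sum_{\alpha\in\Theta}c_\alpha e^{\mathrm i\alpha j}$, and call $\alpha$ a *frequency* of $f$ if $c_\alpha\ne0$. In the basis $(v_\theta)$, the $(\theta+\alpha,\theta)$ entry of $A\operatorname{diag}(f)A^{-1}$ has modulus $|c_\alpha|\sqrt{w(\theta+\alpha)/w(\theta)}$. Thus (3) gives
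$$\max_\alpha|c_\alpha|\sqrt{R(|\alpha|)}\le K(f)\le\sum_\alpha|c_\alpha|\sqrt{R(|\alpha|)}.\tag{8}$$
Nonzero coefficients of an indicator can be arbitrarily small when $N$ is large. The first lemma removes this difficulty.

**Lemma 1** *Let $\varepsilon,h\in(0,\pi/2)$, and let $d\ge4\varepsilon^{-2}\ln(32\pi/h)$ be an integer. Suppose that $S\subseteq\mathbb Z_N$ satisfies*
$$K(1_S)^2<\frac{h\,e^{-d\varepsilon}}{128\pi}\cdot\frac{w(\varepsilon)}{w(\pi-h)}.\tag{9}$$
*Then the word $(1_S(t+1),\dots,1_S(t+d))$ determines $1_S(t)$, and $S$ has a period at most $2^d$.*

*Proof* Suppose that $t,t'$ have the same word but $1_S(t)\ne1_S(t')$. Then $f(j)=1_S(t+j)-1_S(t'+j)$ satisfies
$$|f|\le1,\qquad|f(0)|=1,\qquad f(1)=\dots=f(d)=0,\qquad K(f)\le2K(1_S).$$

The number of $\theta\in\Theta$ with $|\theta|\ge\pi-h$ is $m=2\lfloor hN/(2\pi)\rfloor+1\ge hN/(2\pi)$. Let $x(j)$ be the mean of $e^{\mathrm i\theta j}$ over these $\theta$. Then
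$$x(0)=1,\qquad\|x\|^2=N/m\le2\pi/h,\qquad\|Ax\|^2\le2\pi w(\pi-h)/h.$$
Put $y=fx=\sum_\theta\hat y(\theta)v_\theta$.

Let $T_d$ be the Chebyshev polynomial. Since $T_d$ has the parity of $d$ and leading coefficient $2^{d-1}$, the formula
$$F(e^{\mathrm i\theta})=2\cos^d(\varepsilon/2)\,e^{\mathrm id\theta/2}\,T_d\Big(\frac{\cos(\theta/2)}{\cos(\varepsilon/2)}\Big)$$
defines a polynomial $F(z)=\sum_{j=0}^dF_jz^j$ with $F_0=1$. For $|\theta|\ge\varepsilon$ we have $|F(e^{\mathrm i\theta})|\le2\cos^d(\varepsilon/2)\le2e^{-d\varepsilon^2/8}$. For every $\theta$,
$$|F(e^{\mathrm i\theta})|\le(1+\sin(\varepsilon/2))^d+(1-\sin(\varepsilon/2))^d\le2e^{d\varepsilon/2}.$$

Splitting the Fourier sum at $|\theta|=\varepsilon$ and applying Cauchy–Schwarz gives
$$1=\Big|\sum_{j=0}^dF_jy(j)\Big|=\frac1{\sqrt N}\Big|\sum_\theta F(e^{\mathrm i\theta})\hat y(\theta)\Big|\le2e^{-d\varepsilon^2/8}\|y\|+\frac{2e^{d\varepsilon/2}}{\sqrt{w(\varepsilon)}}\|Ay\|.$$
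The first term on the right is at most $1/2$, by $\|y\|\le\|x\|$ and the choice of $d$. Hence $\|Ay\|^2\ge e^{-d\varepsilon}w(\varepsilon)/16$. Since $4K(1_S)^2\ge\|Ay\|^2/\|Ax\|^2$, this contradicts (9).

Finally, two positions $0\le t<t'\le2^d$ have the same word. Induction gives $1_S(t-j)=1_S(t'-j)$ for all $j\ge0$. By $N$-periodicity this holds for all $j\in\mathbb Z$, so $t'-t$ is a period. ∎

**Lemma 2** *Let $r\ge2$, and let $S\subseteq\mathbb Z_N$ satisfy $1\le|S|\le N/r$. Then $1_S$ has a frequency with $|\alpha|\ge\pi-\pi/r$. If it has none with $|\alpha|>\pi-\pi/r$, then $2r\mid N$ and $S=\{j_0,j_1\}+2r\mathbb Z$, with $j_0$ even and $j_1$ odd. For such a set,*
$$|c_{\pm(\pi-\pi/r)}|=\frac1r\Big|\sin\frac{\pi(j_0-j_1)}{2r}\Big|>0.\tag{10}$$

*Proof* Assume that there is no frequency with $|\alpha|>\pi-\pi/r$. Let $\zeta=e^{2\pi\mathrm i/N}$, and let $E$ and $O$ consist of the numbers $\zeta^j$ with $j\in S$ even and odd, respectively. The equations $c_{\pi-2\pi k/N}=0$ read
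$$\sum_{z\in E}z^k=\sum_{z\in O}z^k,\qquad0\le k<N/(2r).$$
The case $k=0$ gives $|E|=|O|=m$, where $1\le m\le N/(2r)$.

By Newton's identities, the elementary symmetric functions $e_k$ of $E$ and $O$ agree for $k<m$. If $m<N/(2r)$, they also agree for $k=m$, which is impossible because $E$ and $O$ are disjoint. Thus $m=N/(2r)$ and $e_m(E)\ne e_m(O)$.

For $m$ unimodular numbers, $e_{m-k}=e_m\overline{e_k}$. Subtracting these identities for $E$ and $O$ gives $e_k=0$ for $1\le k<m$. Each of $E$ and $O$ is therefore a coset of the $m$th roots of unity, which is the stated form of $S$. Direct evaluation gives (10), and hence also the first assertion. ∎

*The lower bound.* Apply Lemma 1 to a smallest set $S=S_i$, with $h=\varepsilon$ and the least admissible $d$. If (9) fails, then $\Gamma\ge c(\varepsilon)w(\varepsilon)/w(\pi-\varepsilon)$.

Otherwise $S$ is one of the finitely many subsets of $\mathbb Z$ with a period at most $2^d$. Their Fourier expansions do not depend on $N$, so their nonzero coefficients are bounded below in terms of $\varepsilon$. Lemma 2 and (8) now give $\Gamma\ge c(\varepsilon)R(\pi-\pi/r)$.

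*The upper bound.* Let $U=\operatorname{diag}(e^{2\pi\mathrm i\lfloor j/2\rfloor/r})$. For the paired scheme, orthogonality of characters gives
$$r\sum_i\|A(1_{S_i}x)\|^2=\sum_{k=0}^{r-1}\|AU^kx\|^2.$$
With $\alpha=\pi k/r$, the $j$th diagonal entry of $U^k$ is
$$e^{\mathrm i\alpha(j-1/2)}\big(\cos(\alpha/2)+\mathrm i(-1)^j\sin(\alpha/2)\big).$$
So $U^k$ maps $\operatorname{span}\{v_\theta,v_{\theta+\pi}\}$ onto $\operatorname{span}\{v_{\theta+\alpha},v_{\theta+\alpha+\pi}\}$, and both quadratic forms in (4) split over these planes. On each plane we bound the largest generalized eigenvalue by the trace. This gives
$$\Gamma\le\max_{\theta\in\Theta}\big(\rho(\theta)+\rho(\theta+\pi)\big),\qquad\rho(\theta)=\sum_{|k|<r}\cos^2\Big(\frac{\pi k}{2r}\Big)\frac{w(\theta+\pi k/r)}{w(\theta)}.\tag{11}$$
The shift by $\pi$ has weight zero and is absent from this sum. The remaining weights add up to $r$, so $\Gamma\le2rR(\pi-\pi/r)$. ∎

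### The Proof of Theorem 3

(a) Let $I$ be a block, and let $S=\{j:(t,j)\in I\}$ be one of its sections. Test (4) on vectors supported on $\{t\}\times\mathbb Z_N$. The first Kronecker factor cancels, so $K(1_S)^2\le\Gamma$. The same holds for sections in the other direction.

Take $h=\varepsilon=\pi(1-\gamma)/2$, so that $w(\varepsilon)/w(\pi-\varepsilon)\asymp\kappa^\gamma$. If $c$ is small enough, Lemma 1 applies to every section. Thus $1_I$ has period $L=(2^d)!$ in each variable. There are finitely many such functions on $\mathbb Z^2$, so their nonzero Fourier coefficients are bounded below. The matrix-entry argument for (8), applied to $A\otimes A$, shows that every frequency $(\alpha_1,\alpha_2)$ of $1_I$ satisfies
$$\Gamma\ge|c_{\alpha_1,\alpha_2}|^2R(|\alpha_1|)R(|\alpha_2|)\ge c'_L\,\kappa^{g(\alpha_1)+g(\alpha_2)}.$$

We next rule out frequencies with two nonzero coordinates. If $t$ is coprime to $N$, the automorphism $\zeta\mapsto\zeta^t$ of $\mathbb Q(\zeta)$ sends $c_{\alpha_1,\alpha_2}$ to $c_{t\alpha_1,t\alpha_2}$. So $(t\alpha_1,t\alpha_2)$ is again a frequency. Let $t$ be uniform among the units modulo $N$. If $\alpha$ has order $q\ge2$, then $t\alpha$ is uniform among the elements of order $q$.

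We have $1-g(2\pi k/q)=(1-2k/q)^2$ for $0\le k<q$, and
$$\sum_{k=0}^{q-1}\Big(1-\frac{2k}q\Big)^2=\frac q3+\frac2{3q}.$$
With $\varphi$ denoting Euler's function, Möbius inversion gives
$$\mathbb E_t\big(1-g(t\alpha)\big)=\frac13+\frac2{3q\varphi(q)}\prod_{\substack{p\mid q\\p\text{ prime}}}(1-p)\le\frac49.$$
Indeed, the product is negative when $q$ is a prime power. In all other cases $q\ge6$, and the product has modulus at most $\varphi(q)$.

If $\alpha_1$ and $\alpha_2$ are both nonzero, some $t$ therefore has $g(t\alpha_1)+g(t\alpha_2)\ge10/9$. Then $\Gamma\ge c'_L\kappa^{10/9}$, which is excluded by taking $c\le c'_L$.

Consequently $1_I(j_1,j_2)=f_1(j_1)+f_2(j_2)$ with $f_1,f_2$ real. If both were nonconstant, this sum would take at least three values. So each block is a union of parallel coordinate lines. Lines in different directions meet, so all blocks use the same direction. This proves (a).

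(b) Let $\alpha_*$ be the largest value of $|\alpha|$ among the frequencies of the functions $1_{S_i}$, and put $\nu=g(\alpha_*)$. There are finitely many $L$-periodic partitions, so the two bounds follow from (4), (6) and (8).

If $\alpha_*=\pi$, then $\nu=1$. Otherwise $\pi-\alpha_*>0$ is the smallest modulus of a frequency of the integer-valued functions $(-1)^j1_{S_i}(j)$. Let $Q$ be the order of such a frequency. By the automorphism argument above, $2\pi/Q$ is also a frequency. Minimality forces $\pi-\alpha_*=2\pi/Q$, so $\nu=1-4/Q^2$.

Lemma 2, applied to a smallest block, gives $Q\ge2r$. If $Q=2r$, the lemma shows that every $S_i$ with $|S_i|\le N/r$ has the stated form and has size exactly $N/r$. The $r$ sizes add up to $N$, so this covers all blocks. ∎

### The Proof of Theorem 4

Implied constants depend only on $r$.

*The lower bound and uniqueness.* Apply Theorem 3 with
$$\gamma=1-\frac4{(2r+1)^2}>1-\frac1{r^2}.$$
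A scheme with at least $r$ blocks falls into one of two cases. In the first, $\Gamma\ge c_r\kappa^\gamma$, which exceeds $2\Gamma_r^*$ for large $s$. In the second, $2r\mid N$, there are exactly $r$ blocks, and up to transposition it is a slice scheme with
$$S_i=\{j_i,j_i'\}+2r\mathbb Z,\qquad j_i-j_i'\text{ odd}.$$

In the second case put $\sigma_i=|\sin(\pi(j_i-j_i')/(2r))|$. By (10), the coefficients of $v_{\pm\pi/r}$ in $1_{S_i}v_\pi$ have modulus $\sigma_i/r$. Testing (4) on $v_\pi$ and using Cauchy–Schwarz, we obtain
$$\Gamma\ge\frac{2w(\pi/r)}{w(\pi)}\sum_i\frac{\sigma_i^2}{r^2p_i}\ge\frac{2w(\pi/r)}{w(\pi)}\Big(\frac1r\sum_i\sigma_i\Big)^2.\tag{12}$$
By (7), $2w(\pi/r)/w(\pi)\sim\frac12(4\kappa)^{1-1/r^2}$. Also $\sigma_i\ge\sin(\pi/2r)$, so $\Gamma\ge(1-o(1))\Gamma_r^*$.

Equality $\sigma_i=\sin(\pi/2r)$ holds exactly when $j_i$ and $j_i'$ are adjacent modulo $2r$. A cycle of length $2r$ has two perfect matchings, and these give the paired partition and its translate. For each of the finitely many other pairings of even with odd residues, the last factor in (12) is larger by a fixed ratio. This proves (b).

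*The upper bound.* We estimate (11). If $|\theta|\le3\pi/4$, then
$$\rho(\theta)\le r\,w(0)/w(3\pi/4)=O(\kappa^{9/16})=o(\Gamma_r^*).$$
At least one of $\theta$ and $\theta+\pi$ lies in this range. Since $\rho$ is even, it remains to treat $\theta=\pi-\phi$ with $0\le\phi\le\pi/4$.

By (6), the terms of $\rho(\theta)$ with $|k|\le r-2$ contribute $O(\kappa^{1-4/r^2})=o(\Gamma_r^*)$. The two remaining terms add up to
$$\sin^2\Big(\frac\pi{2r}\Big)\,\frac{w(\pi/r-\phi)+w(\pi/r+\phi)}{w(\pi-\phi)}.$$
By (7), uniformly in $\phi$, the numerator equals
$$(2+o(1))\,e^{-s^2(\pi^2/r^2+\phi^2)}\cosh(2\pi s^2\phi/r).$$
Keeping the terms $m=0,-1$ in (5) shows that the denominator is at least
$$4e^{-s^2(\pi^2+\phi^2)}\cosh^2(\pi s^2\phi).$$
Since $r\ge2$, we have $\cosh(2\pi s^2\phi/r)\le\cosh^2(\pi s^2\phi)$. The quotient is therefore at most $(\frac12+o(1))e^{\pi^2s^2(1-1/r^2)}$. By (7), the paired scheme has $\Gamma\le(1+o(1))\Gamma_r^*$, uniformly in $N$. Together with the lower bound, this proves (a). ∎
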